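# Multi-Stage Stochastic Capacitated Facility Location: How the Approximability Depends on the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study metric facility location with hard capacities and splittable demands, where facilities are opened in $T$ stages along an explicitly given scenario tree. Prices and demands may depend arbitrarily on the scenario. The metrics may vary as long as they are order-preserving in the sense of Willamowski and Bley. We give a randomized $O(T)$-approximation for *single-offer* instances, in which each facility is available in at most one stage of each scenario. For general instances we obtain the factor $O(T/\varepsilon)$ while exceeding capacities by a factor of at most $1+\varepsilon$. Without any excess, general instances are as hard as set cover already for $T=2$.

We then show that the linear dependence on $T$ is necessary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $(T-3)/2$-approximation for any fixed $T\ge 6$. This holds for single-offer instances with one client on a line, even if capacities may be exceeded by any constant factor. The hard instances use exponentially large numbers, encoded in binary.

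## 1 Introduction

This paper is about locating capacitated facilities while information on the future arrives step by step. The deterministic metric problem has constant-factor approximations. Pál et al. [14] obtained the first one for non-uniform hard capacities by local search, and Bansal et al. [3] reached the factor $5+\varepsilon$. An et al. [2] gave the first one based on linear programming.

Stochastic facility location has mostly been studied without hard capacities. Ravi and Sinha [15] approximated the two-stage uncapacitated problem within a constant, and constants are also known for soft capacities [5]. Willamowski and Bley [20] allowed the metric to change with the scenario. They showed that arbitrary changes make the problem as hard as set cover. They also gave constant factors for *order-preserving* metrics, in which each facility ranks the other facilities in the same way in all scenarios. Their paper closes by proposing local search for two-stage problems with facility capacities as a topic for further study.

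With more than two stages, a basic question is whether the approximation factor has to grow. Early guarantees were exponential in the number $T$ of stages for several problems [10]. Swamy and Shmoys [17] reduced the loss to a factor $O(T)$ for set cover, vertex cover, and uncapacitated facility location, and asked whether it can be removed [18]. Byrka and Srinivasan [4] removed it for set cover, vertex cover, and covering integer programs. We show that it cannot be removed for capacitated facility location, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Formally, an instance of the multi-stage stochastic capacitated facility location (msCFL) problem consists of clients $\mathcal C$, facilities $\mathcal F$ with capacities $u_i\in\mathbb Q_{>0}$, and an explicitly given *scenario tree*. Every root–leaf path has at most $T$ nodes, and its $t$-th node belongs to stage $t$. We write $w\preceq v$ if $w$ is $v$ or an ancestor of $v$. Node $v$ is reached with probability $p_v>0$. It has prices $f_i^v\in\mathbb Q_{\ge0}\cup\{\infty\}$, demands $d_j^v\in\mathbb Q_{\ge0}$, and a rational metric $c^v$ on $\mathcal F\cup\mathcal C$, in which distances may be zero. All numbers are encoded in binary.

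A solution opens a set $F^v\subseteq\mathcal F$ at each node $v$ and chooses an assignment $x^v\ge0$ with $\sum_i x^v_{ij}=d^v_j$ for every client $j$. The *load* $\sum_j x^v_{ij}$ of facility $i$ must be at most $u_i$ if $i\in\bigcup_{w\preceq v}F^w$, and zero otherwise. Writing $c\cdot x:=\sum_{i,j}c(i,j)x_{ij}$, we minimize

$$\sum_v p_v\Big(\sum_{i\in F^v}f_i^v+c^v\cdot x^v\Big).$$

We assume that the optimum OPT is finite. A solution is *$\gamma$-relaxed* if open facilities may have load up to $\gamma u_i$. Relaxed solutions are also compared with OPT.

An instance is *single-offer* if every facility has a finite price at no more than one node of each root–leaf path. This captures capacity expansion (cf. [12]). If a site can be extended in every stage by modules of scenario-dependent size and price, each module becomes a facility. For $T=1$ we recover the classical problem with hard capacities.

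For order-preserving metrics and $0<\varepsilon\le1$, we compute a $(1+\varepsilon)$-relaxed solution of expected cost at most $(260\,T/\varepsilon)\cdot\mathrm{OPT}$. On single-offer instances we obtain the factor $260\,T$ without exceeding any capacity (Theorem 14). For $T=2$ and fixed $\varepsilon$ these are constant factors for a capacitated version of the model in [20]. They are obtained by LP rounding rather than local search. We know of no earlier constant factors with hard capacities and arbitrary scenario-dependent prices.

In both settings the factor $(T-3)/2$ is impossible for every fixed $T\ge6$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). Under this assumption the best possible factor is therefore $\Theta(T)$, both for single-offer instances and for every fixed relative capacity excess. We are not aware of another stochastic problem that has a constant-factor approximation for each fixed number of stages and whose factor provably grows linearly with that number.

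Section 2 contains the lower bounds. Section 3 presents a rounding procedure that knows neither the demands nor the distances. Section 4 uses it to approximate msCFL, and Section 5 lists open questions.

## 2 Hardness of Approximation

We begin with a simple observation. It explains why our algorithm needs either single offers or some capacity excess.

**Theorem 1** *Let $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, two-stage msCFL with $m$ leaves has no $(1-\varepsilon)\ln m$-approximation that respects all capacities, even if all capacities are $1$ and all distances are $0$.*

*Proof.* Take a set cover instance with $m$ elements. Create one client, one facility with first-stage price $1$ for each set, and one leaf for each element. At the leaf of an element, the sets containing it have price $\infty$ and the other sets have price $0$. The demand at this leaf exceeds the number of free sets by one, and the root has no demand. A first-stage choice extends to a solution of finite cost exactly if it is a set cover, and the cost is then its size. The claim follows from [8]. ∎

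Our main lower bound survives both single offers and capacity excess.

**Theorem 2** *Fix $T\ge6$ and $\gamma\ge1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for $T$-stage msCFL finds a $\gamma$-relaxed solution of expected cost at most $\frac{T-3}{2}\,\mathrm{OPT}$. This holds for single-offer instances with one client, one line metric common to all nodes, and prices that depend only on the facility and the stage.*

We reduce from the following result of Guruswami, Sachdeva, and Saket.

**Theorem 3 ([11])** *For every $k\ge4$ and $\varepsilon>0$, it is NP-hard to approximate minimum vertex cover in $k$-uniform $k$-partite hypergraphs, with the partition given, within $\frac k2-1+\frac1{2k}-\varepsilon$.*

### 2.1 Construction

Let $k:=T-1$. After adding isolated vertices, each part is a copy of $[n]:=\{1,\dots,n\}$, and the edges form a non-empty set $E\subseteq[n]^k$. A *cover* consists of sets $W_1,\dots,W_k\subseteq[n]$ such that every $e\in E$ has $e_t\in W_t$ for some $t$. Its size is $\sum_t|W_t|$. Let $\tau\ge1$ be the minimum size. Fix a small constant $\eta>0$ with $1/\eta\in\mathbb Z$, and put

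$$q:=|E|\,(kn/\eta)^2,\qquad N:=nq^{k-1},\qquad M:=\lceil 2\gamma knN/\eta\rceil .$$

**Tables.** Each $t\in[k]$ has a table $h_t:R_t\times A_t\to[n]$. We set $R_1:=\{1\}$, $A_1:=[n]$, and $h_1(1,a):=a$. For $t\ge2$ we set $R_t:=A_t:=[q]$, and the reduction draws all entries of $h_t$ independently and uniformly.

**Facilities.** A *point* is a tuple $a\in A_1\times\dots\times A_k$. Number the points $1,\dots,N$ lexicographically, with $a_k$ as the most significant coordinate. A *block of level $t$* consists of all points with a given suffix $(a_t,\dots,a_k)$. There are $n_t:=|A_t|\cdots|A_k|$ such blocks, and each is an interval $\{s',\dots,s''\}$ of numbers.

For each block we create a facility with capacity $M^{s''}$ at position $M^{2s'}$ of the real line. Its price is $n/n_t$ in stage $t$ and $\infty$ in all other stages. We identify blocks with their facilities; there are at most $kN$ of them. The only client is at position $0$.

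**Scenarios.** For $t\le k$, the nodes of stage $t$ are the tuples in $R_1\times\dots\times R_t$. They are equally likely, and the ancestors of a node are its prefixes. A point $a$ is *active* at a node $r$ of stage $k$ if

$$\big(h_1(r_1,a_1),\dots,h_k(r_k,a_k)\big)\in E .$$

For each active point, with number $s$, node $r$ has a child with demand $M^s$ and conditional probability $M^{-3s-1}$. One more child takes the remaining probability. All other demands are zero.

For fixed $k$ the instance has polynomial size, since all numbers have $O(N\log M)$ bits.

The numbers force every active point to lie in an open block. A decision in stage $t$ depends on $r_1,\dots,r_t$ and on $a_t,\dots,a_k$. It thus sees both arguments of its own table, but only one argument of every other table. We show that such decisions can do essentially no better than follow a fixed cover.

### 2.2 Analysis

**Lemma 4** *With probability at least $0.99$ the tables have the following property. For every $t\ge2$ and all maps $P:A_t\to2^E$ and $Q:R_t\to2^E$, the sets $W(r,a):=\{e_t\mid e\in Q(r)\setminus P(a)\}$ satisfy*

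$$\Big|\,n\cdot\Pr[h_t(r,a)\in W(r,a)]-\mathbb E\,|W(r,a)|\,\Big|\le\eta/k, \tag{1}$$

*where $r\in R_t$ and $a\in A_t$ are uniform and independent.*

*Proof.* Fix $t$, $P$, and $Q$. Over the choice of the table, the $q^2$ events $h_t(r,a)\in W(r,a)$ are independent and have probabilities $|W(r,a)|/n$. By Hoeffding's inequality, (1) fails with probability at most

$$2\exp\big(-2q^2\eta^2/(kn)^2\big)=2\exp(-2q|E|).$$

There are $4^{q|E|}$ pairs $(P,Q)$. The total failure probability is thus at most $2k\exp(-q/2)$. This is less than $0.01$ because $q\ge k^2\ge25$. ∎

From now on we assume this property. For $t=1$ and $P\equiv\emptyset$, the set $W$ does not depend on $a$, so the left side of (1) is zero.

**Lemma 5** $\mathrm{OPT}\le\tau+2\eta$.

*Proof.* Take a minimum cover $(W_t)_t$. At node $(r_1,\dots,r_t)$, open the block with suffix $(a_t,\dots,a_k)$ if $h_t(r_t,a_t)\in W_t$. The cover contains no isolated vertex. Hence (1) applies to $W_t$ with $P\equiv\emptyset$ and $Q\equiv\{e\in E\mid e_t\in W_t\}$, and the expected opening cost is

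$$\sum_t n\Pr[h_t(r_t,a_t)\in W_t]\le\tau+\eta.$$

Every active point $s$ lies in an open block. This block has capacity at least $M^s$ and distance at most $M^{2s}$ from the client. The expected service cost is therefore at most $\sum_{s=1}^N M^{-3s-1}M^sM^{2s}=N/M\le\eta$. ∎

**Lemma 6** *From a $\gamma$-relaxed solution of finite cost $Z$ one can compute a cover of size at most $Z+\eta$ in polynomial time.*

*Proof.* Suppose first that at some node $r$ of stage $k$, an active point $s$ lies in no open block. Every open block with $s'\le s$ then has $s''<s$. Together these blocks can serve at most $\gamma kNM^{s-1}\le M^s/2$ units. At the leaf for $s$, half of the demand must therefore travel at least $M^{2s+2}$. Since $p_r\ge1/N$,

$$Z\ge\frac1N\cdot M^{-3s-1}\cdot\frac{M^s}{2}\cdot M^{2s+2}=\frac M{2N}\ge n .$$

In this case we return the whole first part of the hypergraph.

Now suppose that every active point lies in an open block. For a node $r$ of stage $k$ and a point $a$, let $b_t(r,a)\in\{0,1\}$ indicate whether the level-$t$ block of $a$ is opened at node $(r_1,\dots,r_t)$. This value depends only on $r_{\le t}$ and $a_{\ge t}$. For uniform and independent $r$ and $a$, the expected opening cost is $n\sum_t\mathbb E\,b_t$, which is at most $Z$.

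For $0\le t\le k$, let $Q_t(r,a)$ be the set of edges $e$ that have a *witness*. A witness is a node $r'$ of stage $k$ with $r'_{\le t}=r_{\le t}$ such that

$$h_\ell(r'_\ell,a_\ell)=e_\ell\quad\text{and}\quad b_\ell(r',a)=0\qquad\text{for all }\ell>t .$$

The set $Q_t$ depends only on $r_{\le t}$ and $a_{>t}$. Clearly $Q_k=E$. Moreover $Q_0=\emptyset$, since at a witness for $Q_0$ the point $a$ would be active and in no open block. Every edge thus belongs to $Q_t\setminus Q_{t-1}$ for some $t$. Consequently, for every pair $(r,a)$ the sets

$$W_t(r,a):=\{e_t\mid e\in Q_t(r,a)\setminus Q_{t-1}(r,a)\},\qquad t\in[k],$$

form a cover.

We claim that $h_t(r_t,a_t)\in W_t(r,a)$ implies $b_t(r,a)=1$. Take $e\in Q_t\setminus Q_{t-1}$ with $e_t=h_t(r_t,a_t)$. If $b_t(r,a)=0$, then any witness for $e\in Q_t$ is also a witness for $e\in Q_{t-1}$, a contradiction.

Fix $r_{<t}$ and $a_{>t}$. Then $Q_t$ is a function of $r_t$ alone, and $Q_{t-1}$ is a function of $a_t$ alone. Hence (1) applies, also for $t=1$ because $Q_0=\emptyset$. Averaging over the fixed coordinates and using the claim gives

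$$\mathbb E\,|W_t(r,a)|\le n\Pr[h_t(r_t,a_t)\in W_t(r,a)]+\eta/k\le n\,\mathbb E\,b_t+\eta/k .$$

The average size of our covers is therefore at most $Z+\eta$. There are polynomially many of them, and each can be computed by enumerating the witnesses. We return the smallest. ∎

*Proof (Theorem 2).* Suppose there is such an algorithm, with factor $\alpha:=(T-3)/2=k/2-1$. By Markov's inequality, the best of $O(1/\eta)$ runs costs at most $(1+\eta)\alpha\,\mathrm{OPT}$ with probability at least $0.99$. By Lemmas 4–6, with probability at least $0.98$ we obtain a cover of size at most

$$(1+\eta)\,\alpha\,(\tau+2\eta)+\eta\le\Big(\alpha+\frac1{4k}\Big)\tau ,$$

provided that $\eta$ is small enough in terms of $k$. Theorem 3 then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

The reduction also works if each facility is additionally offered at the same price in all earlier stages, because postponing a purchase does not change its expected cost. Fixed prices with ordering deadlines thus suffice for the lower bound.

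For upper bounds we must restrict how the metric changes, since otherwise even the uncapacitated problem is as hard as set cover [20]. We use the restriction of Willamowski and Bley.

**Definition 7 ([20])** *The metrics $(c^v)_v$ are* order-preserving *if every facility $i$ has a list of $\mathcal F$, starting with $i$, along which $c^v(i,\cdot)$ is non-decreasing for all $v$.*

Such lists can be found by sorting with respect to $\sum_v c^v(i,\cdot)$. We fix them, and call a metric $c$ on $\mathcal F\cup\mathcal C$ *compatible* if $c(i,\cdot)$ is non-decreasing along the list of each facility $i$.

## 3 Oblivious Rounding Algorithm

The facilities opened at a node must serve all its descendants, whose demands and metrics differ. Roundings for the deterministic problem, such as that of Abrams et al. [1], use both the demands and the distances. Our procedure uses only the capacities, the fractional openings, and the lists.

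**Definition 8** *A* $(u,y)$-fractional assignment *of demands $d$ is a matrix $z\ge0$ with*

$$\sum_i z_{ij}=d_j,\qquad z_{ij}\le d_jy_i,\qquad\sum_jz_{ij}\le u_iy_i\qquad\text{for all } i\in\mathcal F,\ j\in\mathcal C.$$

We first give the facilities nearby *anchors* of at least the same capacity. We then open further facilities to relieve the anchors. Treating capacities as priorities is an idea from capacitated covering [7]. The anchor step is related in purpose to quasi-uniform sampling [19] and to online rounding for facility location [13].

### 3.1 Algorithm

Let $y\in[0,1/32]^{\mathcal F}$. Discard the facilities with $y_i=0$ and number the others $1,2,\dots$ by non-increasing capacity. Give facility $i$ the *mass* $\mu_i:=32y_i\le1$, and write $\mu(X)$ for the mass of a set $X$. Facility $i$ is *eligible* if $\mu([i])\ge8$.

For $0<\theta\le\mu([i])$, restrict the list of $i$ to $[i]$, and let $B(i,\theta)$ be its shortest initial segment of mass at least $\theta$. Put $\theta_\ell:=8(1-2^{-\ell})$ for $\ell\ge0$. For $\ell\ge1$ and $\mu([i])\ge\theta_\ell$, define

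$$D_\ell(i):=\{i'\in B(i,\theta_\ell)\mid\mu(B(i,\theta_\ell)\cap[i'])\ge\theta_{\ell-1}\}.$$

The rest of $B(i,\theta_\ell)$ has mass at most $\theta_{\ell-1}$, so $\mu(D_\ell(i))\ge8\cdot2^{-\ell}$.

Let $\Lambda$ be the least positive integer with $2^{\Lambda-2}\mu_i\ge1$ for all $i$. It is polynomial in the encoding length of $y$. The algorithm marks facilities at levels $1,\dots,\Lambda$. We say that $i$ is *$\ell$-hit* if $D_\ell(i)$ is defined and contains an $\ell$-marked facility. No facility is $0$-hit.

> **Input:** Capacities $u$, openings $y\in[0,1/32]^{\mathcal F}$, and the lists.
> **Output:** A set $S$ of facilities.
>
> 1. For all $i$ and $\ell\in[\Lambda]$ independently, $\ell$-mark $i$ with probability $\min\{1,\ell\,2^{\ell-2}\mu_i\}$.
> 2. For each eligible $i$, let $\ell(i)$ be the least level at which $i$ is hit. Start a walk at $i$ with $\ell:=\ell(i)$. From the current facility $i'$, move to the $\ell$-marked facility of smallest index in $D_\ell(i')$. If the new facility is $(\ell-1)$-hit, decrease $\ell$ by one and continue. Otherwise stop, and call it the anchor $a(i)$.
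> 3. For each anchor $a$ and each integer $s\ge0$, take the eligible $i$ with $a(i)=a$ and $2^{-s-1}u_a<u_i\le2^{-s}u_a$. Scan them along the list of $a$ and form consecutive groups, closing a group as soon as its mass is at least $1$. The last group may remain unclosed.
> 4. From each closed group draw one *representative*, with probability proportional to mass.
> 5. Return the set $S$ of all anchors and representatives.

**Oblivious Rounding**

Every facility is $\Lambda$-marked, so $\ell(i)$ exists. The walk never increases the index, so $u_{a(i)}\ge u_i$. Each eligible facility therefore belongs to exactly one group.

### 3.2 Analysis

Fix a compatible metric $c$, and let $\rho(i,\theta)$ be the largest distance from $i$ to a member of $B(i,\theta)$. The facilities of $[i]$ that are strictly closer to $i$ have mass less than $\theta$. Hence

$$X\subseteq[i],\ \mu(X)\ge\theta\quad\Longrightarrow\quad\rho(i,\theta)\le\max_{i'\in X}c(i,i'). \tag{2}$$

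**Lemma 9** *Each facility $i$ is an anchor with probability at most $\mu_i$. Each eligible facility $i$ satisfies $\mathbb E\,c(i,a(i))\le\frac{11}{8}\rho(i,8)$.*

*Proof.* Let $0\le\ell\le\Lambda$ and $\mu([i])\ge\theta_\ell$. The bound on $\mu(D_\ell(i))$ gives

$$\Pr[i\text{ is not }\ell\text{-hit}]\le\exp(-\ell\,2^{\ell-2}\cdot8\cdot2^{-\ell})=\exp(-2\ell), \tag{3}$$

which is trivial for $\ell=0$. Put $\kappa:=2\exp(-2)<3/11$.

If a walk ends at $i$, then for some $\ell\ge1$ facility $i$ is $\ell$-marked, has $\mu([i])\ge\theta_{\ell-1}$, and is not $(\ell-1)$-hit. Different levels are independent. By (3), the probability that $i$ is an anchor is at most

$$\sum_{\ell\ge1}\ell\,2^{\ell-2}\mu_i\exp(-2(\ell-1))=\frac{\mu_i}{2(1-\kappa)^2}\le\mu_i .$$

Consider a step from $i'$ to $i''\in D_\ell(i')$. Its length is at most $\rho(i',\theta_\ell)$. The set $B(i',\theta_\ell)\cap[i'']$ has mass at least $\theta_{\ell-1}$ and lies within distance $2\rho(i',\theta_\ell)$ of $i''$. For $\ell\ge2$, (2) therefore yields $\rho(i'',\theta_{\ell-1})\le2\rho(i',\theta_\ell)$.

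The bound on the step length thus at most doubles in each step. The walk from $i$ has at most $\ell(i)$ steps, so $c(i,a(i))\le(2^{\ell(i)}-1)\rho(i,8)$. Finally, by (3),

$$\mathbb E\big[2^{\ell(i)}-1\big]=\sum_{\ell\ge1}2^{\ell-1}\Pr[\ell(i)\ge\ell]\le\frac1{1-\kappa}\le\frac{11}8 .\qquad∎$$

Each eligible facility $i$ gets a *target* in $S$. If $i$ is in the first group of its scan, the target is $a(i)$. Otherwise it is the representative of the preceding group.

**Lemma 10** *The target of $i$ is within distance $2c(i,a(i))$ of $i$. If every eligible $i$ sends at most $u_i\mu_i/8$ units to its target, then no capacity is exceeded.*

*Proof.* The target comes no later than $i$ in the list of $a(i)$. The triangle inequality gives the first claim.

Every group has mass less than $2$, so a group in the scan for $(a,s)$ sends at most $2^{-s}u_a/4$ units. A representative receives at most one such group and has capacity greater than $2^{-s-1}u_a$. This role uses at most half of its capacity. An anchor $a$ receives at most one group for each $s$, and so at most $u_a/2$ units in total. A facility with both roles therefore stays within its capacity. ∎

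**Theorem 11** *For $y\in[0,1/32]^{\mathcal F}$, **Oblivious Rounding** runs in polynomial time and satisfies $\Pr[i\in S]\le64y_i$ for all $i$. Fix any compatible metric $c$, demands $d$, and $(u,y)$-fractional assignment $z$ of $d$. Then $d$ can be assigned to $S$ within the capacities $u$ for every outcome $S$, at expected cost at most $13\,c\cdot z$.*

*Proof.* A facility is an anchor with probability at most $\mu_i$. Given the groups, it is a representative with probability at most $\mu_i$. This proves the bound $2\mu_i=64y_i$.

Consider a client $j$ with $d_j>0$, and let $\bar c_j:=\sum_ic(i,j)z_{ij}/d_j$. As in the filtering technique [16], let $X_j$ be the set of facilities with $z_{ij}>0$ and $c(i,j)\le2\bar c_j$. They carry at least $d_j/2$ units of $j$. Put

$$X'_j:=\Big\{i\in X_j\;\Big|\;\sum_{i'\in X_j\cap[i]}z_{i'j}\ge d_j/4\Big\}.$$

The facilities in $X_j\setminus X'_j$ carry less than $d_j/4$ units, so those in $X'_j$ carry at least $d_j/4$. For $i\in X'_j$, the inequalities $z_{i'j}\le d_jy_{i'}$ give $\mu(X_j\cap[i])\ge8$. Thus $i$ is eligible, and $\rho(i,8)\le4\bar c_j$ by (2).

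Distribute all of $d_j$ over $X'_j$ in proportion to $z_{ij}$. Over all clients, facility $i$ receives at most $4u_iy_i=u_i\mu_i/8$ units. Forward these units to the target of $i$. By Lemma 10 all capacities are respected. By Lemmas 9 and 10, a unit of client $j$ travels an expected distance of at most $2\bar c_j+2\cdot\frac{11}8\cdot4\bar c_j=13\bar c_j$. ∎

## 4 Multi-Stage Capacitated Facility Location

Theorem 11 needs small openings. We will open the other facilities outright, and must then show that the demand left over has a fractional assignment to the small ones. The standard LP is too weak for this. We use the maximum-flow construction of An et al. [2], with a simplified version of their residual constraints that handles binary-encoded demands.

Consider one node with demands $d$ and metric $c$. Call a pair $(x^*,Y^*)$ *integral* if $Y^*\in\mathbb Z_{\ge0}^{\mathcal F}$ and $x^*$ assigns $d$ to $\{i\mid Y_i^*\ge1\}$ within the capacities $u$.

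**Lemma 12** *Given rational $x\ge0$, $Y\ge0$, and a set $L\subseteq\mathcal F$, one can find in polynomial time either*

*(a) a linear inequality that is violated by $(x,Y)$ and satisfied by every pair that is coordinatewise at least some integral pair, or*

*(b) demands $0\le d'\le d$, an assignment $x'$ of $d-d'$ to $L$ within the capacities, and a $(u,2Y)$-fractional assignment $z'$ of $d'$ to $\mathcal F\setminus L$, such that $c\cdot x'+c\cdot z'\le8\,c\cdot x$ and $c\cdot z'\le6\,c\cdot x$.*

*Proof.* Compute a maximum flow $g$ from the clients to $L$, where client $j$ supplies at most $d_j$, the arc from $j$ to $i$ has capacity $2x_{ij}$, and facility $i$ absorbs at most $u_i$. Let $J\subseteq\mathcal C$ and $H\subseteq L$ be the nodes reachable in the residual graph from clients with unused supply. Then:

- Clients outside $J$ are fully assigned, and only to $L\setminus H$.
- Facilities in $H$ are saturated, and only by clients in $J$.
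- We have $g_{ij}=2x_{ij}$ for $j\in J$ and $i\in L\setminus H$.

For $j\in J$ put $\delta_j:=d_j-\sum_{i\in H}g_{ij}$. Consider the following system in variables $z_{ij}\ge0$ for $i\notin H$ and $j\in J$:

$$\sum_iz_{ij}=\delta_j,\quad z_{ij}\le\delta_jY_i,\quad\sum_jz_{ij}\le u_iY_i,\quad\sum_jz_{ij}\le\sum_{j\in J}x_{ij},\quad c\cdot z\le c\cdot x+c\cdot g. \tag{4}$$

We regard $g$, $J$, $H$, and $\delta$ as constants. The right-hand sides are then affine and non-decreasing in $(x,Y)$.

We first show that (4) is feasible when $(x,Y)$ is replaced by an integral pair $(x^*,Y^*)$. Send $x^*_{ij}$ units from each $j\in J$ to each facility $i$, and $g_{ij}$ units from each $i\in H$ to each $j\in J$. In this flow, client $j$ has net supply $\delta_j$. A facility in $H$ has net supply $u_i-\sum_{j\in J}x^*_{ij}\ge0$. A facility outside $H$ absorbs $\sum_{j\in J}x^*_{ij}$ units.

Decompose the flow into paths and cycles, and let $z_{ij}$ be the amount on paths that start at $j$ and end at $i$. The first four constraints hold, since only facilities with $Y^*_i\ge1$ absorb flow. The last one follows from the triangle inequality. By monotonicity, (4) remains feasible for all coordinatewise larger pairs. If it is infeasible for the given $(x,Y)$, Farkas' lemma therefore yields outcome (a).

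Otherwise take a solution $z$. We have $c\cdot g\le2\,c\cdot x$ and hence $c\cdot z\le3\,c\cdot x$. Let $x'$ start as $g$ without the flow from $J$ to $L\setminus H$. Treat each $j\in J$ with $\delta_j>0$ as follows.

- If $z$ sends at least $\delta_j/2$ units of $j$ to $L\setminus H$, scale this part up to $\delta_j$ and add it to $x'$.
- Otherwise scale the part sent to $\mathcal F\setminus L$ up to $\delta_j$, put it into $z'$, and set $d'_j:=\delta_j$.

All other entries of $d'$ are zero. Each scaling factor is at most $2$. Thus $z'$ is $(u,2Y)$-fractional, and both cost bounds hold. The loads in $H$ are those of $g$. The load of $i\in L\setminus H$ is at most

$$\sum_{j\notin J}g_{ij}+2\sum_{j\in J}x_{ij}=\sum_jg_{ij}\le u_i .$$

This is outcome (b). ∎

### 4.1 Algorithm

Fix a rational $0<\varepsilon\le1$. We use variables $x^v_{ij}$ and $y^v_i$, where $y_i^v$ is the constant $0$ if $f_i^v=\infty$. Define

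$$\mathrm{cost}(x,y):=\sum_vp_v\Big(\sum_if_i^vy_i^v+c^v\cdot x^v\Big),\qquad Y_i^v:=\sum_{w\preceq v}y_i^w,\qquad\bar y_i^v:=\frac{4T}{\varepsilon}\,y_i^v .$$

Facility $i$ is *large* at $w$ if $\bar y_i^w>1/32$. Let $L^v$ be the set of facilities that are large at some $w\preceq v$. A point $(x,y)\ge0$ is *accepted* if the procedure of Lemma 12, applied to $(x^v,Y^v)$ and $L^v$, gives outcome (b) at every node $v$.

> **Input:** An instance of msCFL with order-preserving metrics, and $0<\varepsilon\le1$.
> **Output:** A $(1+\varepsilon)$-relaxed solution.
>
> 1. If opening all facilities of price zero at every node permits a solution of cost zero, return it.
> 2. Find an accepted point $(x,y)$ by Lemma 13.
> 3. For each node $w$, run Oblivious Rounding with capacities $\varepsilon u/T$ and openings $\bar y^w$, in which the entries of large facilities are replaced by zero. Call the result $S^w$.
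> 4. At each node $w$, open $S^w$ and all facilities that are large at $w$.
> 5. At each node, compute a cheapest assignment to the open facilities. Use capacities $u$ for single-offer instances and $(1+\varepsilon)u$ otherwise.

**Algorithm msCFL**

### 4.2 Analysis

The search for an accepted point follows the round-or-cut method [6, 2].

**Lemma 13** *If $\mathrm{OPT}>0$, an accepted point of cost at most $1.01\,\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* We use the central-cut ellipsoid method [9, Theorem 3.2.1] in the following form. Let $K$ be a closed convex subset of a given ball. Suppose that each query point is either approved or cut off by an inequality valid for $K$. Then, given $\nu>0$, the method reaches an approved point or establishes $\mathrm{vol}(K)\le\nu$. The number and encoding length of its queries are polynomial in the dimension and the encoding lengths of $\nu$ and the ball.

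For a budget $\beta$, we answer a query by first checking $0\le y\le2$, $0\le x^v_{ij}\le d_j^v+1$, and $\mathrm{cost}(x,y)\le\beta$. We then apply Lemma 12 at every node. We return a violated inequality if we find one, and approve the point otherwise.

Let $(x^*,y^*)$ describe an optimal solution. The value OPT is a sum of weighted prices and optima of transportation problems, so it lies between known bounds $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Suppose that $\beta\ge1.004\,\mathrm{OPT}$. Then every inequality we return is valid for a cube $K$ with lowest corner $(x^*,y^*)$ and side length $2^{-\mathrm{poly}}$. With $\nu$ below the volume of this cube, the method must reach an approved point.

We try budgets that increase by the factor $1.004$ and stop at the first success. The resulting cost is at most $1.004^2\,\mathrm{OPT}\le1.01\,\mathrm{OPT}$. ∎

**Theorem 14** *Let $0<\varepsilon\le1$. For msCFL with order-preserving metrics, **Algorithm msCFL** runs in polynomial time, also when $T$ is part of the input. It always returns a $(1+\varepsilon)$-relaxed solution, and the expected cost is at most $(260\,T/\varepsilon)\cdot\mathrm{OPT}$. On single-offer instances it respects all capacities, so $\varepsilon=1$ gives a $260\,T$-approximation.*

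*Proof.* Step 1 handles the case $\mathrm{OPT}=0$, so let $(x,y)$ be the accepted point. Facility $i$ is opened at $w$ with probability at most $64\bar y_i^w=(256T/\varepsilon)\,y_i^w$. For large facilities this bound exceeds $1$, and for the others it is Theorem 11.

Fix a node $v$, write $c:=c^v$, and take $d'$, $x'$, and $z'$ from outcome (b) at $v$. We keep $x'$, which uses only the open facilities $L^v$. It remains to serve $d'$. As in [17], we do this by splitting the fractional solution among the stages.

For $w\preceq v$ put $z^w_{ij}:=z'_{ij}\,y_i^w/Y_i^v$, or zero if $Y_i^v=0$. Put $\delta_j^w:=\sum_iz^w_{ij}$. Then $\sum_w z^w=z'$, and

$$z^w_{ij}\le2d'_jy_i^w,\qquad\sum_jz^w_{ij}\le2u_iy_i^w .$$

For each client $j$, discard the nodes $w$ with $\delta^w_j<d'_j/(2T)$. This discards at most half of $d'_j$. Scale the remaining parts of $j$ by a common factor of at most $2$, so that they sum to $d'_j$ again. Denote the results by $\tilde z^w$ and $\tilde\delta^w$. They satisfy

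$$\tilde z^w_{ij}\le4T\,\tilde\delta^w_j\,y_i^w\le\tilde\delta^w_j\,\bar y_i^w,\qquad\sum_j\tilde z^w_{ij}\le4u_iy_i^w=\frac{\varepsilon u_i}{T}\,\bar y_i^w,\qquad\sum_{w\preceq v}c\cdot\tilde z^w\le2\,c\cdot z' .$$

Since $z'$ avoids $L^v$, the matrix $\tilde z^w$ uses no facility that is large at $w$. It is therefore a fractional assignment of $\tilde\delta^w$ for exactly the capacities and openings given to Oblivious Rounding at $w$. It does not depend on the random choices, and $c$ is compatible. By Theorem 11, the demands $\tilde\delta^w$ can always be assigned to $S^w$ with loads at most $\varepsilon u_i/T$, at expected cost at most $13\,c\cdot\tilde z^w$.

We add these at most $T$ assignments to $x'$. All demand at $v$ is now served, and every load is at most $(1+\varepsilon)u_i$.

In a single-offer instance, a facility of $L^v$ has $y_i^w>0$ at only one node $w\preceq v$, and it is large there. It thus belongs to no $S^w$ with $w\preceq v$, and its load is at most $u_i$. Every other facility has load at most $\varepsilon u_i\le u_i$.

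The expected service cost at $v$ is at most

$$c\cdot x'+26\,c\cdot z'\le(8+25\cdot6)\,c\cdot x^v=158\,c\cdot x^v ,$$

and Step 5 finds an assignment that is at least as cheap. Summing over all nodes with weights $p_v$, the expected total cost is at most $(256T/\varepsilon)\,\mathrm{cost}(x,y)$. By Lemma 13 this is at most $(260T/\varepsilon)\,\mathrm{OPT}$. ∎

The instances of Theorem 2 are single-offer and have a single metric. Hence, for fixed $\varepsilon$, both guarantees are optimal up to a constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best approximation factor for $T$-stage stochastic capacitated facility location with order-preserving metrics is $\Theta(T)$. This holds for single-offer instances, and for general instances with any fixed relative capacity excess. Rounding each stage separately is therefore optimal up to a constant factor.

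Several questions remain open. The leading constant for single-offer instances lies between $1/2$ and $260$, and we have not tried to optimize the upper bound. Our lower bound uses a randomized reduction and exponentially spread capacities, distances, and probabilities. We do not know whether it persists for polynomially bounded numbers. We also do not know whether local search, as suggested in [20], achieves a constant factor for two stages. Finally, Zhao and Xiao [21] recently gave a constant-factor approximation for deterministic capacitated-cable facility location with hard facility capacities and split demands. Extending Theorem 14 to such shared connections would be a natural next step.
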